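# A counting condition for uniqueness of Indscal and higher-order Candecomp/Parafac with zero patterns and full column rank in one mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Indscal, Candecomp/Parafac (CP) of any order, and all partially symmetric models between them. One component matrix has full column rank. The others have prescribed zeros and generic free entries. By counting cells of the array, we attach an integer $e\ge 0$ to the zero pattern. For every model and pattern, the decomposition is unique if $e=0$, and it has finitely many complex alternatives if and only if $e\le 1$. Over the complex field, $e=0$ is necessary and sufficient for uniqueness in Indscal and its higher-order symmetric versions when each column has at least four free entries, and in CP when each column has at least three. For CP, this equivalence also holds for almost sure uniqueness over the real field. Deciding complex Indscal uniqueness from a pattern with at least four free entries per column is coNP-complete.

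## 1. Introduction

The Candecomp/Parafac (CP) decomposition of Carroll and Chang [2] and Harshman [9] writes an $I\times J\times K$ array as

$$\underline{X}=\sum_{r=1}^R a_r\circ b_r\circ c_r. \tag{1.1}$$

The vectors form the columns of the component matrices $A$, $B$ and $C$. Indscal is the case $A=B$. We call a decomposition *unique* if its $R$ rank-1 terms are determined up to their order. Kruskal [12] gave the classical sufficient condition.

Throughout, $C$ has full column rank. Jiang and Sidiropoulos [10] showed that uniqueness is then equivalent to the following condition:

$$\sum_r \lambda_r a_rb_r^T \text{ has rank at most 1 only if at most one } \lambda_r \text{ is nonzero.} \tag{1.2}$$

This is difficult to verify. It holds when a certain matrix $U$, built from the $2\times2$ minors of $A$ and $B$, has full column rank [5,10]. Stegeman [16] proved that Kruskal's condition implies this property of $U$. He also found explicit necessary and sufficient conditions when $\operatorname{rank}(A)=R-1$, for both CP and Indscal, and raised the problem of finding such conditions for smaller ranks. His conditions depend on the positions of zeros. They explain an example of Ten Berge and Sidiropoulos [17] in which moving one zero destroys uniqueness.

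This suggests a general question. If we know where the zeros of $A$ and $B$ are, and the other entries are generic, can we tell whether the decomposition is unique?

Without zeros, generic uniqueness holds for $R\le (I-1)(J-1)$ in CP and for $R\le I(I-1)/2$ in Indscal; see Chiantini and Ottaviani [4] and Domanov and De Lathauwer [7]. Both bounds follow from the trisecant lemma [3], which concerns general points of a single variety. It does not cover zero patterns, where each component lies on its own subvariety. Deterministic conditions [6,14] do apply, but the explicit ones are only sufficient. For example, the extension of Kruskal's theorem by Lovitz and Petrov [14] requires $R\le I+J-2$. Anandkumar et al. [1] used matchings in a zero pattern to obtain sufficient identifiability conditions for topic models.

We give an exact answer under mild assumptions on the pattern. For Indscal it reads as follows. For a set $S$ of components, let $E(S)$ be the set of positions $(i,k)$, $i\le k$, where some $a_ra_r^T$ with $r\in S$ is nonzero. Assume that each column of $A$ has at least four free entries. Then the generic decomposition is unique over $\mathbb C$ if and only if

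$$|E(S)|\ \ge\ |S|+|P| \tag{1.3}$$

for every $S$ and every set $P$ of rows such that $E(S)$ contains all $(i,k)$ with $i\le k$ in $P$. The rank of $A$ is unrestricted, and alternative decompositions need not share the zeros or the symmetry.

The paper is organized as follows. Section 2 defines the count for arrays of any order and any partial symmetry, and contains auxiliary results. Section 3 proves sufficiency and the finiteness criterion for all patterns. Sections 4 and 5 prove necessity for CP and Indscal, respectively. Section 6 discusses the results.

## 2. Boxes, cells and tangent spaces

We consider the model

$$\underline X=\sum_{r=1}^R (a_r^{(1)})^{\circ d_1}\circ\cdots\circ(a_r^{(n)})^{\circ d_n}\circ c_r,\qquad d_\nu\ge1. \tag{2.1}$$

*CP* is the case where $n\ge2$ and all $d_\nu=1$. The *symmetric model* is the case $n=1$, $d=d_1\ge2$, and Indscal has $d=2$. We work over $\mathbb C$ unless stated otherwise.

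Stack the first $n$ component matrices into one matrix $A$, with columns $a_r$. Its rows are called *variables* and fall into groups $V_1,\dots,V_n$. A *box* is a set $P$ of variables that meets every group, and $\dim P=|P|-n$. A *cell* is the exponent vector $\alpha$ of a monomial having degree $d_\nu$ in the variables of $V_\nu$, for each $\nu$. Let $E(P)$ be the set of cells that involve only variables of $P$. A box of dimension 0 is a *corner*, and its only cell is a *corner cell*.

For a vector $f$ indexed by the variables, put $x(f)=(f^\alpha)_\alpha$. Nonzero multiples of such vectors are called *rank-1 vectors*. The support of a rank-1 vector is $E(P)$ for some box $P$. Those supported inside $E(P)$ form a smooth projective variety $Y_P$ of dimension $\dim P$.

A *pattern* is a list of boxes $P_1,\dots,P_R$. The entries of $a_r$ are free on $P_r$ and zero elsewhere. We write

$$x_r=x(a_r),\qquad E_r=E(P_r),\qquad E(S)=\bigcup_{r\in S}E_r,\qquad L_S=\operatorname{span}\{x_r:r\in S\},$$

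and $L$ for the span of all $x_r$. *Generic* means that the free entries lie outside a proper algebraic subset. This has probability one for continuously distributed real or complex entries. Since uniqueness is a constructible property, it either holds generically or fails generically. In the first case we call the pattern unique.

The *excess* of the pattern is

$$e=\max_{S,P}e(S,P),\qquad e(S,P)=|S|+\dim P+1-|E(S)\cup E(P)|. \tag{2.2}$$

Taking $S=\emptyset$ and $P$ a corner shows that $e\ge0$.

If $e(S,P)>0$, we can arrange that $E(P)\subseteq E(S)$ without lowering $e(S,P)$. Indeed, while $\dim P>0$ and $E(P)$ has a cell outside $E(S)$, delete a variable of that cell from a group in which $P$ has at least two. If we end at a corner outside $E(S)$, replace it by one inside. Hence, for Indscal, $e=0$ is condition (1.3).

A box $P$ *holds* component $r$ if $P_r\subseteq P$. Its *capacity* is $\operatorname{cap}(P)=|E(P)|-\dim P-1$. This is $(p-1)(q-1)$ for a $p\times q$ box in three-way CP, and $p(p-1)/2$ for $p$ variables in Indscal. By the defect form of Hall's theorem, $e=0$ has a matching interpretation: for every box $P$, all but at most $\operatorname{cap}(P)$ of the sets $E_r\setminus E(P)$ have distinct representatives.

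The first lemma is the standard argument behind (1.2). It holds over $\mathbb R$ and $\mathbb C$.

**Lemma 2.1.** *If $x_1,\dots,x_R$ are dependent, there are infinitely many decompositions. Otherwise, the decompositions correspond to the bases of $L$ consisting of rank-1 vectors, up to order and scaling.*

**Proof.** If $\sum\lambda_rx_r=0$, we may replace each $c_r$ by $c_r+\lambda_rw$ for any $w$. Otherwise, the slices of $\underline X$ span the $R$-dimensional space $L$. The rank-1 slices of any $R$-term decomposition therefore form a basis of $L$, and so have the symmetry of the model. Conversely, such a basis determines the last component matrix. □

The next lemma is the familiar argument behind the theorems of Hall and Rado.

**Lemma 2.2.** *Let $A$ be generic and $\chi$ a set of cells. A minimal dependent set of nonzero restrictions $x_r|_\chi$ spans the coordinate subspace on the union of its supports. In particular, the $x_r|_\chi$, $r\in S$, are independent if the sets $E_r\cap\chi$ have distinct representatives.*

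**Proof.** Each member $x_r|_\chi$ lies in the span of the others, for generic $a_r$. Distinct monomials are linearly independent, so this span contains $\mathbb C^{E_r\cap\chi}$. The union of the supports then has fewer cells than the set has members. □

Let $*$ denote the entrywise product. For subspaces, it denotes the span of all such products. Let $W$ be the span of the exponent functions $w_i(\alpha)=\alpha_i$. It contains the constants. If the free entries are nonzero, $W*x_r$ is the tangent space at $x_r$ to the cone over $Y_{P_r}$. Put

$$M_S=W*L_S=\sum_{r\in S}W*x_r\ \subseteq\ \mathbb C^{E(S)}.$$

We bound $\dim M_S$ by means of Kneser's theorem for codes, due to Mirandola and Zémor [15]. Li and Liu [13] have used entrywise products of spaces to study minimal dependencies among rank-1 arrays. We need the following case of the theorem. Suppose that $K_1,K_2\subseteq\mathbb C^\chi$ are nonzero subspaces and that $K_1*K_2$ does not split as a direct sum along any partition of $\chi$ into two nonempty sets. Then

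$$\dim(K_1*K_2)\ge\dim K_1+\dim K_2-1. \tag{2.3}$$

Call $A$ *regular* if it is generic, or if the model is CP, all free entries are nonzero, and all groups but one are generic. Let $G$ be the set of cells in $E(S)$ whose unit vector is not in $M_S$. A component $r\in S$ is *active* if $E_r$ meets $G$. A *frame* is a set of cells $\{\alpha^i:i\in I\}$, indexed by variables, such that $\alpha^i$ has exponent 1 in $i$ and exponent 0 in the other variables of $I$.

**Lemma 2.3.** *Let $A$ be regular, let $t$ components of $S$ be active, and let $F\subseteq E(S)$ be a frame. Then*

$$\dim M_S\ \ge\ t+|F|+|E(S)\setminus(G\cup F)|.$$

**Proof.** Write $M_S=\mathbb C^{E(S)\setminus G}\oplus\bigoplus_\chi M_\chi$, where the sets $\chi$ partition $G$ and no $M_\chi$ splits further. Then $M_\chi=W|_\chi*L_S|_\chi$ contains no unit vector. Let $t_\chi$ be the number of $r\in S$ for which $E_r$ meets $\chi$, and let $\dim\chi$ be the dimension of the affine hull of $\chi$.

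The $t_\chi$ nonzero vectors $x_r|_\chi$ are independent. For generic $A$, a dependence would put a unit vector in $M_\chi$, by Lemma 2.2. In the other case, multiply a dependence by $w_i$, for a suitable $i$ in the non-generic group. This gives a dependence among restricted rank-1 vectors of the generic groups, placed in slice $i$. These vectors lie in $M_\chi$, so Lemma 2.2 applies again. Since $\dim W|_\chi=\dim\chi+1$, inequality (2.3) gives

$$\dim M_\chi\ge t_\chi+\dim\chi.$$

It remains to show that $|F\cap\chi|\le\dim\chi$. The cells of $F\cap\chi$ are affinely independent. If there were $\dim\chi+1$ of them, every $\alpha\in\chi$ would be an affine combination of them. The coefficients would be the exponents $\alpha_i$, which are nonnegative integers with sum 1. Hence $\chi\subseteq F$. For $\alpha^i\in E_r\cap\chi$, the vector $(w_i*x_r)|_\chi$ would then be a nonzero multiple of a unit vector, a contradiction. Summing over $\chi$ completes the proof. □

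Let $\Omega$ be the product of the projective spaces of the columns $a_r^{(\nu)}$ of the pattern, so that $\dim\Omega=\sum_r\dim P_r$. For $|S|\ge2$, let $Z(S,P)$ be the set of pairs $(A,[y])$ such that $A\in\Omega$, all $x_r$ are independent, and

$$y=\sum_{r\in S}\lambda_rx_r,\qquad \text{all }\lambda_r\ne0,$$

is a rank-1 vector with support $E(P)$. This forces $E(P)\subseteq E(S)$. We call $y$ an *extra solution*. The sets $Z(S,P)$ are locally closed and contain all extra solutions. The next lemma is the usual Terracini estimate.

**Lemma 2.4.** *At a point where all free entries are nonzero,*

$$\dim Z(S,P)\le\dim\Omega+|S|+\dim P-\dim M_S.$$

**Proof.** The tuples $(\lambda_rx_r)_{r\in S}$ form a manifold of dimension $m=|S|+\sum_{r\in S}\dim P_r$. The differential of the summation map has image $M_S$, so nearby fibres have dimension at most $m-\dim M_S$. The sum $y$ ranges over a set of dimension $\dim P+1$. Now divide by the common scalar and add the parameters of the components outside $S$. □

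## 3. When the pattern and the model are arbitrary

The main result of this section requires no assumption on the pattern.

**Theorem 3.1.** *Consider (2.1) with $C$ of full column rank and $A$ generic for a pattern of excess $e$.*

*(a) If $e=0$, the decomposition is unique, over $\mathbb C$ and over $\mathbb R$.*

*(b) The number of complex decompositions is finite if and only if $e\le1$.*

*(c) If no box holds more components than its capacity, the decomposition is unique over $\mathbb C$ if and only if $e=0$.*

The theorem rests on the following estimate.

**Proposition 3.2.** *Let $(A,[y])\in Z(S,P)$. Suppose that $A$ is generic, or that $A$ is regular and the model is CP with at least three free entries in every column $a_r^{(\nu)}$. Let $e_0\ge0$ be an integer with $e(S',Q)\le e_0$ for all $S'\subsetneq S$ and all boxes $Q$. Then $M_S=\mathbb C^{E(S)}$ or*

$$\dim M_S\ge |S|+\dim P+1-e_0. \tag{3.1}$$

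We prove Proposition 3.2 in Section 3.1 and Theorem 3.1 in Section 3.2. Section 3.3 contains an example.

### 3.1. Proof of Proposition 3.2

Put $s=|S|$ and assume $G\neq\emptyset$. The inactive components form a proper subset $S'$ of $S$. We use the following observation: a cell that involves all variables of some cell of $G$ is not in $E(S')$.

Suppose first that some box $Q\subseteq P$ has $E(Q)\cap G=\emptyset$, and choose $Q$ maximal. For each $i\in P\setminus Q$, some cell of $G$ involves $i$ and otherwise only variables of $Q$. Lower its exponent of $i$ to 1, giving the difference to a variable of $Q$ in the same group. The resulting cells form a frame $F\subseteq E(P)$ of size $\dim P-\dim Q$. It is disjoint from $E(Q)$, and from $E(S')$ by the observation. Lemma 2.3 gives

$$\dim M_S\ge (s-|S'|)+(\dim P-\dim Q)+|E(S')\cup E(Q)|,$$

and (3.1) follows from $e(S',Q)\le e_0$.

Suppose next that all corner cells of $P$ lie in $G$. For a corner $v\subseteq P$, define its *star* $F(v)$ as follows. For each $i\in P\setminus v$, take the monomial of $v$ and replace one factor from the group of $i$ by $i$. This is a frame of size $\dim P$, and it is disjoint from $E(S')$ by the observation. Hence

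$$\dim M_S\ge s-|S'|+\dim P+|E(S')|.$$

If $S'\ne\emptyset$, a corner inside $E(S')$ shows that $|E(S')|\ge|S'|+1-e_0$. The same inequality is trivial if $S'=\emptyset$ and $e_0\ge1$. Thus it remains to treat the case where $e_0=0$ and every component is active.

*The remaining case for generic $A$.* For each $r\in S$,

$$\dim M_S\ge\dim M_{S\setminus r}+2. \tag{3.2}$$

This is Palatini's classical argument. If (3.2) failed, the image of the cone over $Y_{P_r}$ modulo $M_{S\setminus r}$ would be an irreducible cone of dimension at most 1. It would therefore lie in the span of the image of $x_r$. Then $\mathbb C^{E_r}\subseteq M_S$, and $r$ would be inactive.

All components of $S\setminus r$ are also active with respect to $S\setminus r$. If some star lies in $E(S\setminus r)$, Lemma 2.3 gives $\dim M_{S\setminus r}\ge s-1+\dim P$, and (3.2) yields (3.1). So assume that, for every $r$, every star contains a *private* cell of $r$, that is, a cell in $E_r\setminus E(S\setminus r)$. We derive a contradiction.

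Since $s\ge2$, no $P_r$ contains $P$. Let $j\in P\setminus P_r$ belong to the group $\nu=\nu(r)$. For every corner $v\subseteq P$ containing $j$, the star $F(v)$ meets $E_r$. This forces $d_\nu=1$ and $P_r\supseteq P\setminus V_\nu$.

For some $\nu$, the boxes $P_r$ with $\nu(r)=\nu$ cover $P\cap V_\nu$. Otherwise, choosing a missed variable in each group gives a corner cell outside $E(S)$. These components cover $E(P)$. Since every component has a private cell in $E(P)$, we have $\nu(r)=\nu$ for all $r\in S$.

A private cell of $r$ in $E(P)$ now involves a variable $i\in V_\nu$ that is used by no other component of $S$. Slice $i$ of $y$ is therefore slice $i$ of $\lambda_rx_r$. It follows that, in each group other than $\nu$, the columns of all components of $S$ are proportional. As $A$ is generic and $s\ge2$, each $P_r$ has just one variable in each of these groups. Then $|E_r|=\dim P_r+1$, so $e(\{r\},P_r)=1$. This contradicts $e_0=0$.

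*The remaining case for CP.* All cells are corner cells, so $F(v)\subseteq G$. By Lemma 2.3, we may assume that $G=E(S)$. Thus $M_S$ contains no unit vector.

Let group 1 be the possibly non-generic group, and write $x_r=a_r^{(1)}\otimes b_r$ and $y=f\otimes g$. For each $i\in V_1$ used by $S$, put

$$S_i=\{r\in S:i\in P_r\},\qquad U_i=\operatorname{span}\{b_r:r\in S_i\}.$$

The space $M_S$ contains $U_i$, placed in slice $i$. By Lemma 2.2, the $b_r$ with $r\in S_i$ are independent. In particular, $f_i\ne0$. Put $p=|P\cap V_1|$, $k=\min_i|S_i|$ and $\sigma=\sum_i|S_i|$. Then $p\ge3$ and $\sigma\ge\max(3s,pk)$.

Besides $\bigoplus_iU_i$, the space $M_S$ contains $f\otimes T$, where $T$ is the tangent space at $g$ to the rank-1 vectors with the same support. We have $\dim T=\dim P-p+2$. The two subspaces intersect inside $f\otimes\bigcap_iU_i$. Hence

$$\dim M_S\ge\sigma+\dim P-p+2-k,$$

and it suffices to show that $\sigma-s\ge p+k-1$.

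If $k\ge2$, then $\sigma-s\ge\frac23pk\ge p+k-1$. If $k=1$, then $g$ is proportional to some $b_r$, so $b_r\in U_i$ for all $i$. Since $U_i$ contains no unit vector, Lemma 2.2 gives $r\in S_i$ for all $i$. Counting $r$ and one other component, we get $\sigma-s\ge(p-1)+2$. □

### 3.2. Proof of Theorem 3.1

Let $e\le1$. Then $|E(S)|\ge|S|$ for all $S$, so the $x_r$ are generically independent. If an irreducible component of $Z(S,P)$ dominates $\Omega$, apply Proposition 3.2 at its general point with $e_0=e$. Both alternatives imply (3.1). By Lemma 2.4, the component has dimension at most $\dim\Omega+e-1$. Thus a generic $A$ has no extra solution if $e=0$, and finitely many if $e=1$.

Now let $e(S,P)\ge2$, with the $x_r$ independent. Inside $\mathbb P(\mathbb C^{E(S)\cup E(P)})$, the varieties $\mathbb P(L_S)$ and $Y_P$ meet in dimension at least $e(S,P)-1\ge1$. Together with Lemma 2.1, this proves (a) and (b).

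Call a pattern *tight* if $e=1$ and every proper subset of its components has excess 0. Adding a component raises the excess by at most 1. Hence every pattern with $e>0$ contains a tight one. Since uniqueness passes to subsets of components, (c) follows from the next lemma.

**Lemma 3.3.** *Let a pattern with component set $S$ be tight and unique, and let $e(S,P)=1$.*

*(i) The box $P$ holds all components, and $|S|=\operatorname{cap}(P)+1$.*

*(ii) Replacing one $P_j$ by a smaller box gives a pattern that is unique and has excess 1.*

**Proof.** Shrinking one $P_j$ gives a pattern of excess at most 1, because the other components have excess 0. Let $A^0$ be generic for the new pattern. By the proof of (b), the vectors $x^0_r$ are independent and $Y_P\cap\mathbb P(L^0)$ is finite.

Since $e(S,P)=1$, the set $Y_P\cap\mathbb P(L)$ is locally defined on $Y_P$ by $\dim P$ holomorphic equations, which depend continuously on $A$. An isolated zero of such a system persists under perturbation. So each $y^0\in Y_P\cap\mathbb P(L^0)$ has a nearby solution $y\in Y_P\cap\mathbb P(L)$, for generic $A$ of the original pattern close to $A^0$.

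Suppose that $E_j$ meets $E(P)$ but $P_j\not\subseteq P$. Shrink $P_j$ to $P_j\cap P$ and take $y^0=x_j^0$. The point $y$ differs from $x_j$, since $x_j\notin Y_P$. It differs from the other $x_r$ by continuity. This contradicts uniqueness.

Therefore the components not held by $P$ form a set $S_2$ with $E(S_2)\cap E(P)=\emptyset$. Since $|E(S_2)|\ge|S_2|$, we have $e(S\setminus S_2,P)\ge1$. Tightness gives $S_2=\emptyset$, which proves (i).

For (ii), the box $P$ still holds $\operatorname{cap}(P)+1$ components, so the excess is 1. An extra solution for $A^0$ would lie on $Y_P$ and would persist as an extra solution for $A$. □

In the situation of Lemma 3.3, we always choose $P$ with $E(P)\subseteq E(S)$. Then $E(P)=E(S)$ and $P=\bigcup_rP_r$. Moreover,

$$e(S',Q)>0\ \text{ and }\ Q\subseteq P\quad\text{imply}\quad (S',Q)=(S,P). \tag{3.3}$$

### 3.3. An example

In the example of [17], discussed in [16], we have $A=[I_3\,|\,a]$ and $B=[I_3\,|\,b]$, where $a$ and $b$ each have one zero. If the zeros are in the same row, a $2\times2$ box holds three components and $e=2$. If they are in different rows, $e=1$. Theorem 3.1(b) therefore separates the two cases.

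The second decomposition is known to be unique. A component with a single cell always causes $e\ge1$, so a converse to Theorem 3.1(a) needs an assumption on very sparse columns.

## 4. Uniqueness in Candecomp/Parafac

By Lemma 3.3, the converse reduces to a box $P$ holding $\operatorname{cap}(P)+1$ components. Bézout's theorem usually predicts more than $\operatorname{cap}(P)+1$ solutions. With zeros present, however, the points $x_r$ can be multiple solutions, and we must show that they do not account for all of them.

**Theorem 4.1.** *Consider CP of any order, with $C$ of full column rank and at least three free entries in each column of each other component matrix. The generic decomposition is unique over $\mathbb C$ if and only if $e=0$. If $e>0$, a real alternative exists for a nonempty open set of real free entries.*

### 4.1. An irreducibility lemma

For a group $\nu$, write $x_r=a_r^{(\nu)}\otimes b_r$. Let $\Omega_\nu$ be the open set of those $A$ for which, for every $i\in V_\nu$, the vectors $b_r$ with $i\in P_r$ span the coordinate space of slice $i$ of $E(S)$. This condition involves only the other groups.

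**Lemma 4.2.** *Let a CP pattern with component set $S$ be tight. Let $e(S,P)=1$, $E(P)\subseteq E(S)$ and $|P\cap V_\nu|\ge2$. Then $\Omega_\nu\neq\emptyset$. The part of $Z(S,P)$ over $\Omega_\nu$, if nonempty, is the image of a smooth irreducible variety with Zariski dense real points, under a map defined over $\mathbb R$.*

**Proof.** Let $F$ be a nonempty set of cells in slice $i$, and let $N$ be the set of components meeting $F$. By tightness, $e(S\setminus N,P\setminus i)\le0$, which gives

$$|E(S)|-|F|\ge|S|-|N|+\dim P.$$

Since $|E(S)|=|S|+\dim P$, we get $|N|\ge|F|$. Hall's theorem and Lemma 2.2 show that $\Omega_\nu\ne\emptyset$.

Absorb $\lambda_r$ into $a_r^{(\nu)}$. Given $y$ and the other groups, $\sum_ra_r^{(\nu)}\otimes b_r=y$ is a linear system of full row rank over $\Omega_\nu$. Its solutions form an affine bundle, defined over $\mathbb R$, whose base is an open subset of an affine space. The other requirements in the definition of $Z(S,P)$ are open. □

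### 4.2. Proof of Theorem 4.1

Sufficiency is Theorem 3.1(a). For necessity, suppose that a tight pattern is unique, and take $S$ and $P$ as in (3.3).

*Step 1: a curve.* Fix $r$ and $\nu$. Let $a_r^{(\nu)}$ run along a generic line, with all other columns fixed and generic. Then $x_r$ runs along a line $\ell\subseteq Y_P$, which misses $\mathbb P(L_{S\setminus r})$ by uniqueness. Let $L^+$ be the span of $L_{S\setminus r}$ and $\ell$. The spaces $L$ form a pencil of hyperplanes in $L^+$.

The space $L^+$ has codimension $\dim P-1$ in $\mathbb C^{E(P)}$, and a generic member of the pencil meets $Y_P$ in a finite set. Hence $Y_P\cap\mathbb P(L^+)$ is a curve. Counted with intersection multiplicities [8], it has a multidegree $\gamma=(\gamma_1,\dots,\gamma_n)$ that depends only on $P$, with all $\gamma_\mu>0$.

One component is $\ell$, whose multidegree is the unit vector $\varepsilon_\nu$. Every other component lies in a single member of the pencil, since otherwise a generic member would contain an extra solution. Such components exist, because $\gamma$ is not a multiple of $\varepsilon_\nu$. We call them *residual curves*.

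*Step 2: the residual curves come from $Z(S,P)$.* No $Z(S',Q)$ dominates $\Omega$, and our generic line in $\Omega$ avoids any prescribed closed set of codimension 2. Hence a residual curve is the closure of a component of a general fibre of a map $\mathcal C\to D$. Here $\mathcal C$ is an irreducible component of some $Z(S',Q)$, and $D=\{\theta=0\}$ is an irreducible hypersurface dominated by $\mathcal C$. In particular, $\dim\mathcal C\ge\dim\Omega$.

The irreducible polynomial $\theta$ involves $a_r^{(\nu)}$, since the line meets $D$. So the other groups are generic on $D$. By Lemma 3.3(ii), $\theta$ is not a single entry of $A$. A general point of $D$ is therefore regular.

Lemma 2.4 gives $\dim M_{S'}\le|S'|+\dim Q$. Proposition 3.2 with $e_0=0$ then gives $M_{S'}=\mathbb C^{E(S')}$, so $e(S',Q)\ge1$. By (3.3), $(S',Q)=(S,P)$. By Lemma 4.2, $\mathcal C$ is the unique component $\mathcal C_\nu$ of $Z(S,P)$ having points over $\Omega_\nu$. It does not depend on $r$. Consequently, its polynomial $\theta_\nu$ involves every component.

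*Step 3: $\mathcal C_1=\mathcal C_2$.* Put $p_\mu=|P\cap V_\mu|\ge3$. Membership of $\Omega_2$ is guaranteed by the nonvanishing of one nonzero minor for each slice. Each minor involves $|E(P)|/p_2$ components, and

$$|E(P)|/p_2\ <\ \prod_\mu p_\mu-\sum_\mu(p_\mu-1)\ =\ |S|.$$

So $\theta_1$ divides none of these minors. Thus $\mathcal C_1$ has points over $\Omega_2$ and equals $\mathcal C_2$.

*Step 4: comparison of degrees.* Since $\mathcal C_1$ is irreducible, the geometric components of its generic fibre are Galois conjugate. All residual curves for $\nu=1,2$ therefore have the same multidegree $\beta$. We obtain

$$\gamma=m_1\varepsilon_1+k_1\beta=m_2\varepsilon_2+k_2\beta,\qquad m_1,m_2\ge1.$$

Then $(k_2-k_1)\beta$ has both a positive and a negative entry. This is impossible, since $\beta\ge0$. Necessity over $\mathbb C$ follows.

Finally, let $e>0$ and pass to a tight subset $S$. We have shown that some $Z(S',Q)$ dominates $\Omega$. Lemma 2.4 and Proposition 3.2 give $e(S',Q)=1$, so $S'=S$. If $\dim Q=0$, the extra solution is a unit vector and hence real. Otherwise Lemma 4.2 applies to $Q$. The variety in that lemma dominates $\Omega$, so its map to $\Omega$ is a submersion at some real point. This gives an open set of real $A$ with a real extra solution. □

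## 5. Uniqueness in Indscal

We now turn to the symmetric model. Here $Y_P$ contains no lines and there is only one group, so a different argument is needed.

For $|P|=p$, the variety $Y_P$ has degree $d^{p-1}$, and $\operatorname{cap}(P)$ is the number of its non-corner cells. Call $P$ *small* if $p\le2$, or if $p=3$ and $d=2$. For a small box, $\operatorname{cap}(P)+1=d^{p-1}$. Hence $\operatorname{cap}(P)+1$ generic components with support $P$ give a unique decomposition with $e=1$. Excluding such boxes is the only assumption we need.

**Theorem 5.1.** *Consider the symmetric model with $d\ge2$ and $C$ of full column rank. Suppose that no small box holds more components than its capacity. Then the generic decomposition is unique over $\mathbb C$ if and only if $e=0$.*

For Indscal, the assumption excludes one column confined to one row, two columns confined to two rows, and four columns confined to three rows. It holds if every column has at least four free entries. For $d\ge3$, three free entries suffice.

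### 5.1. Proof of Theorem 5.1

Sufficiency is Theorem 3.1(a). Among the unique patterns with $e>0$ that satisfy the assumption, choose one minimizing $\sum_r|P_r|$. It is tight. Take $P$ as in (3.3) and discard the variables outside $P$. Then $P$ is not small, $R=\operatorname{cap}(P)+1$, and no smaller box holds more than its capacity. Each $P_r$ has at least two variables.

Call a box *full* if it holds exactly its capacity. Delete a variable $i$ from some $P_j$. By Lemma 3.3(ii), the new pattern is unique and has excess 1. By minimality, it violates the assumption. Therefore:

$$\text{for all } j \text{ and } i\in P_j,\text{ the set } P_j\setminus i \text{ lies in a full small box that omits } i. \tag{5.1}$$

We determine all patterns with this property.

Let $d\ge3$. By (5.1), every support is a pair or a triple, and the three pairs inside a triple support are full. If $p\ge4$, each pair or triple is consequently the support of no more components than there are cells involving exactly its variables. This gives $R\le\operatorname{cap}(P)$, a contradiction. Thus we have:

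**Pattern I.** Here $d\ge3$ and $p=3$. Each pair is the support of $d-1$ components, and $P$ is the support of $\binom{d-1}{2}+1$ components.

Let $d=2$. By (5.1), supports have at most four variables. If $|P_j|=4$, its four triples each hold three components. A component lies in at most two of these triples, so $P_j$ holds at least seven components, including $j$. Hence $P_j=P$ and equality holds. This is:

**Pattern II.** Here $d=2$ and $p=4$. The supports are the six pairs and $P$.

Suppose finally that $d=2$ and all supports are pairs or triples. Call a pair *bare* if it is not a support. A full triple containing $k$ bare pairs is the support of exactly $k$ components.

Since $E(S)=E(P)$, each bare pair lies in a triple support. By (5.1), it lies in a full triple. That triple is itself a support, so a second use of (5.1) puts the pair in another full triple. If there are $b$ bare pairs, we therefore get

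$$\binom p2+1=R\ \ge\ \left(\binom p2-b\right)+2b.$$

Also $b\ge1$, since a triple support exists and cannot hold four components. So $b=1$. The supports are the other pairs, together with two triples through the bare pair. The union of these triples holds seven components and must be $P$. This is:

**Pattern III.** Here $d=2$ and $p=4$. The supports are $13,\ 14,\ 23,\ 24,\ 34,\ 123,\ 124$.

We show that, in all three patterns, $\mathbb P(L)$ meets $Y_P$ transversally at each $x_r$. This means that the other $x_l$ are independent modulo the tangent space at $x_r$. The condition is open, so it suffices to check it when $x_r$ is specialized to a corner $v\subseteq P_r$. The tangent space there is the coordinate space on $F(v)\cup E(v)$. By Lemma 2.2, it suffices to give the other components distinct cells outside this set.

Such cells exist whenever the other components can be given distinct non-corner cells. Indeed, each set $E(S')$ contains at least as many corner cells as cells of $F(v)\cup E(v)$, so Hall's condition carries over.

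In Patterns I and II, give each component a cell involving exactly its support, leaving over one component with support $P$. That component takes the cell released by $r$, unless it is $r$ itself. The same works in Pattern III for $P_r\neq34$, leaving over a triple that contains $P_r$. For $P_r=34$, take $v=\{3\}$ and use the cells

$$13\to11,\quad 23\to22,\quad 123\to12,\quad 14\to14,\quad 24\to24,\quad 124\to44,$$

none of which involves variable 3.

All $R$ intersection points are thus simple. By uniqueness there are no others, and Bézout's theorem gives $R=d^{p-1}$. But $R=\binom{d+2}{2}-2<d^2$ in Pattern I, and $R=7<8$ in Patterns II and III. This contradiction completes the proof. □

### 5.2. Checking the condition

By Section 2, condition (1.3) can be checked by solving one bipartite matching problem for each nonempty set of rows. For fixed $I$, this takes time polynomial in $R$. Unless P = NP, no test is polynomial in both $I$ and $R$.

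**Proposition 5.2.** *For Indscal patterns with at least four free entries per column, deciding generic uniqueness over $\mathbb C$ is coNP-complete.*

**Proof.** By Theorem 5.1, a pair $(S,P)$ with $e(S,P)>0$ certifies non-uniqueness.

For hardness, take a graph with clique number $\omega$, and a set $O$ of $m\ge3$ additional variables. For each vertex $i$, take $m+1$ components with support $O\cup\{i\}$. For each edge $ik$, take one component with support $O\cup\{i,k\}$. If a nonempty $S$ uses $u$ vertices and $l$ edge components, then

$$|E(S)|=\binom{m+1}2+(m+1)u+l,\qquad |S|\le(m+1)u+l.$$

A box with $E(P)\subseteq E(S)$ has at most $m+\omega$ variables. Both bounds are attained when $S$ contains all components. Hence $e=\max\{0,\ \omega-\binom m2\}$.

Deciding whether $\omega>\binom m2$ is NP-hard [11], since any clique threshold can be raised to this form by adding vertices adjacent to all others. □

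### 5.3. An example

Let $I=6$. Take ten columns that are free in rows $1,\dots,5$ and $k$ columns that are free in rows $3,\dots,6$. The two kinds cover 15 and 10 cells, respectively, and 19 together. The largest covered box has five variables.

For $k=4$, condition (1.3) holds and the decomposition is unique. For $k=5$, we have $e=15+5-19=1$, so there is more than one complex decomposition, but only finitely many. Yet no box holds more than its capacity, and $R=15$ is within the generic uniqueness bound $I(I-1)/2$. Uniqueness fails because of the way the supports overlap.

In the other direction, take one column for each pair of rows. Each component outside a box can use its own off-diagonal cell, so $e=0$. The full bound $R=I(I-1)/2$ is thus reached with only two nonzero entries per column.

## 6. Discussion

We have studied uniqueness when $C$ has full column rank and the other component matrices are generic subject to a zero pattern. For every order and partial symmetry, the excess decides whether the number of complex decompositions is finite, and $e=0$ implies uniqueness. Under the assumptions of Theorems 4.1 and 5.1, condition (1.2) over $\mathbb C$ is equivalent to a count of cells. Unlike the necessary and sufficient conditions of [16], this count does not require a component matrix of rank $R-1$. In exchange, it concerns generic values of the free entries.

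Condition (1.2) with $A=B$ also governs identifiability in overcomplete independent component analysis with a Gaussian source; see Wang and Seigal [18]. Theorem 3.1(a) therefore gives a sufficient condition for generic mixing matrices with prescribed zeros.

Three questions remain open. First, necessity in Theorem 5.1 is proved over $\mathbb C$. We have not shown that a real Indscal alternative occurs with positive probability. Second, for models with several groups and some $d_\nu\ge2$, Theorem 3.1 leaves undecided the patterns with $e=1$ in which a box holds one component more than its capacity. Third, the same case is undecided for the very sparse patterns excluded in Sections 4 and 5. Section 3.3 shows that it includes unique decompositions.
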